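# A Short Proof of the Convergence of Asynchronous Parallel Pattern Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Kolda and Torczon's convergence theorem for asynchronous parallel pattern search. The theorem says that the processes have a common accumulation point at which the gradient of the objective vanishes. We add nothing to its hypotheses. The initial level set is bounded, the objective is continuously differentiable on its closure, the directions and scaling factors are rational, the directions span positively, evaluation and communication times are bounded, and each success returns the step length to a fixed range. The proof has two lemmas. The first shows that there are arbitrarily long intervals during which some process keeps its best point. The second shows that, except near the ends of such an interval, every process holds that same point.

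**Keywords:** pattern search, asynchronous algorithms, derivative-free optimization, global convergence

## 1. Introduction.

The asynchronous parallel pattern search (APPS) of Hough, Kolda, and Torczon [3] is a derivative-free method for the problem

$$\min_{x\in\mathbb{R}^n} f(x), \qquad f:\mathbb{R}^n\to\mathbb{R}. \tag{1.1}$$

Each process searches along one direction, keeps its own best point and step length, and hears of improvements made elsewhere after a delay. Kolda and Torczon [5, Theorem 7.5] proved that the processes nevertheless have a common accumulation point that is stationary for (1.1). Their main assumptions are a bounded level set, continuous differentiability, bounded delays, and rational positively spanning directions, together with the step-length rules recalled in §2. In this paper we prove their theorem in full, directly from the definition of the method.

The proof in [5] rests on sixteen preliminary results. It first traces each iterate back through the processes that produced it, in order to place it on a lattice. After separating the cases of finitely and infinitely many successes, it obtains small steps on one process, then long gaps between successes on that process, and then small steps on every process. These small steps need not occur at a common point, so the passage from small steps to long gaps and back is made a second time. We know of no proof of the theorem other than Kolda and Torczon's. The later analyses of Kolda [4] and of Griffin, Kolda, and Lewis [2] concern a different, manager–worker form of APPS. A recent account of parallel direct search is given in [6].

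Our simplification is to prove the existence of long gaps *first*. If the gaps between successes were bounded, only finitely many step lengths could occur, and the search would run out of points. One inequality, used in both directions between two processes, then shows that all processes hold the same point during a long gap. While they do, each of them can only contract. Small steps on every process are thus obtained once, and already at a common point. No case distinction is needed, and no record of the ancestry of the iterates.

Several ingredients come from earlier work. The use of a lattice to limit the number of successes is from Torczon [9] and Lewis and Torczon [7]. The bounds on the step length after a success are from [5]. So is the idea that an interval without successes passes from one process to the others, losing one communication delay at each end [5, Lemma 7.3]; our Lemma 4.1 is a form of that statement with a shorter proof. The final passage to the limit is classical [1, 8, 10] and is also used in [5]. We invoke no result from these sources.

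We define the method in §2. The two lemmas are proved in §3 and §4, and the theorem in §5. In §6 we note where each hypothesis was used.

**Standard notation.** The symbols $\mathbb{R}$, $\mathbb{Q}$, and $\mathbb{Z}$ have their usual meanings. Intervals of time contain only integers. Superscripts on $x$ and $\Delta$ are labels, while superscripts on $\Lambda$ are exponents.

## 2. APPS.

We recall the model of [5, §3]. The processes are indexed by $\mathcal{P}=\{1,\dots,p\}$ and the time steps by $\mathcal{T}=\{0,1,2,\dots\}$. Process $i$ has a fixed direction $d_i$. At the end of time step $t$ it holds a *best point* $x_i^t$ and a *step length* $\Delta_i^t$.

Each process evaluates $f$ without pause. Its first evaluation starts at time $0$. When an evaluation finishes, the process makes its update and starts the next one in the same time step. An evaluation started by process $i$ at time $s$ is made at the *trial point*

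$$x_i^s+\Delta_i^s d_i .$$

Messages are handled on arrival and do not interrupt an evaluation.

### 2.1. Assumptions.

The following hold throughout.

* **(A1)** The directions $d_1,\dots,d_p$ belong to $\mathbb{Q}^n$, and every vector of $\mathbb{R}^n$ is a nonnegative combination of them.
* **(A2)** All processes start with the same point $x^0$ and step length $\Delta^0$. There are constants $\Delta^{\min}$ and $\Delta^{\max}$ with $0<\Delta^{\min}\le\Delta^0\le\Delta^{\max}<+\infty$.
* **(A3)** The level set $\mathcal{L}=\{x\in\mathbb{R}^n : f(x)\le f(x^0)\}$ is bounded.
* **(A4)** An evaluation takes between $1$ and $\eta$ time steps, and a message takes between $0$ and $\gamma$ time steps, where $\eta$ and $\gamma$ are fixed integers.
* **(A5)** For a fixed rational $\Lambda>1$ and a fixed integer $m\ge1$, the *expansion factors* lie in $\{1,\Lambda,\Lambda^2,\dots\}$ and the *contraction factors* lie in $\{\Lambda^{-1},\dots,\Lambda^{-m}\}$.

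In the report [5], $\Lambda$ is an integer and $-m$ is written $\ell^{\min}$. Allowing rational $\Lambda$ costs nothing here.

### 2.2. Successful time steps.

Ties in $f$ are broken by a fixed strict total order $\prec$ on $\mathbb{R}^n$, such as the lexicographic order. We say that $y$ is *better* than $z$, and write $y\lhd z$, if

$$f(y)<f(z), \qquad\text{or}\qquad f(y)=f(z)\ \text{ and }\ y\prec z .$$

This is again a strict total order. We write $y\unlhd z$ if $y\lhd z$ or $y=z$.

At time $t\ge1$, process $i$ considers two kinds of *candidates*, each a pair consisting of a point and a step length.

1. Suppose that an evaluation started by process $i$ at time $s$ finishes at time $t$, and that its trial point $z$ satisfies $f(z)<f(x_i^{t-1})$. Then $(z,\lambda\Delta_i^s)$ is an *internal* candidate. Here $\lambda$ is an expansion factor chosen so that
$$\Delta^{\min}\le\lambda\Delta_i^s\le\Delta^{\max}. \tag{2.1}$$
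2. Every pair that arrives from another process at time $t$ is an *external* candidate.

If some candidate point is better than $x_i^{t-1}$, the process takes a candidate with the best point as $(x_i^t,\Delta_i^t)$. We then call $t$ a *success* and write $t\in\mathcal{S}_i$. An internal candidate that is adopted is sent at once to all other processes. It makes no difference below whether an internal candidate is also sent when it loses to a simultaneous message.

### 2.3. Unsuccessful time steps.

If $t\ge1$ is not in $\mathcal{S}_i$, then $x_i^t=x_i^{t-1}$. Suppose that an evaluation started by process $i$ at time $s$ finishes at time $t$, and that the process has no success in $(s,t]$. We then call $t$ a *contraction* and write $t\in\mathcal{C}_i$. The process sets $\Delta_i^t=\theta\Delta_i^{t-1}$ for some contraction factor $\theta$. In this case $x_i^t=x_i^{t-1}=x_i^s$ and $\Delta_i^{t-1}=\Delta_i^s$. Since the trial point gave no success,

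$$f(x_i^s+\Delta_i^s d_i)\ge f(x_i^s). \tag{2.2}$$

At every other unsuccessful time step, $\Delta_i^t=\Delta_i^{t-1}$.

### 2.4. Immediate consequences of the rules.

* **(P1)** The best point of a process becomes strictly better at each success and is otherwise unchanged. Hence $x_i^t\in\mathcal{L}$. For $a\le b$ we have $x_i^b\unlhd x_i^a$, with equality exactly when process $i$ has no success in $(a,b]$.
* **(P2)** The step length lies in $[\Delta^{\min},\Delta^{\max}]$ at time $0$ and at each success, and otherwise changes only by contraction. Hence $\Delta_i^t\le\Delta^{\max}$ always. By (A5), $\Delta_i^t/\Delta^0$ is an integer power of $\Lambda$.
* **(P3)** Every best point $x_i^t$ other than $x^0$ is a trial point $x_j^s+\Delta_j^s d_j$ with $s<t$. Process $j$ considered it as a candidate, and sent it to all other processes, no later than time $t$.

## 3. There are arbitrarily long gaps between successes.

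We first find an interval of any prescribed length during which one process does not move. The process may depend on the length.

**LEMMA 3.1.** *Under* (A1)–(A5), *for every integer $N\ge1$ there exist $i\in\mathcal{P}$ and $a\in\mathcal{T}$ such that $x_i^a=x_i^{a+N}$.*

*Proof.* Assume that this fails for some $N$. By (P1), every process has a success in every interval $(a,a+N]$. At any time, therefore, a process has made fewer than $N$ contractions since its last success, or since time $0$ if it has had none. By (P2) and (A5),

$$\Lambda^{-mN}\Delta^{\min}\le\Delta_i^t\le\Delta^{\max}\qquad\text{for all } i\in\mathcal{P},\ t\in\mathcal{T}.$$

The ratios $\Delta_i^t/\Delta^0$ are integer powers of $\Lambda$, so they take only finitely many values. The vectors $(\Delta_i^t/\Delta^0)\,d_i$ thus form a finite subset of $\mathbb{Q}^n$. Let $q$ be a common denominator of their entries. By (P3) and induction on $t$, every $x_i^t$ lies in

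$$x^0+(\Delta^0/q)\,\mathbb{Z}^n .$$

This set has only finitely many points in the bounded set $\mathcal{L}$. But the points $x_1^0,x_1^N,x_1^{2N},\dots$ all lie in $\mathcal{L}$, and they are distinct because each is strictly better than the one before. This is a contradiction. $\square$

## 4. During a long gap all processes hold the same point.

No process is ever more than $\gamma$ time steps behind another. A process that does not move therefore bounds the others from both sides.

**LEMMA 4.1.** *Under* (A1)–(A5), *if $x_i^a=x_i^b=y$, then $x_j^t=y$ for all $j\in\mathcal{P}$ and all $t$ with $a+\gamma\le t\le b-\gamma$.*

*Proof.* For any two processes $u,v$ and any time $s$,

$$x_v^{s+\gamma}\unlhd x_u^s. \tag{4.1}$$

If $x_u^s=x^0$, this follows from (P1). Otherwise, by (P3) and (A4), process $v$ has considered $x_u^s$ as a candidate by time $s+\gamma$, and from the moment it does so it holds that point or a better one.

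Now use (4.1) for the two outer inequalities below and (P1) for the two inner ones:

$$y=x_i^b\ \unlhd\ x_j^{b-\gamma}\ \unlhd\ x_j^t\ \unlhd\ x_j^{a+\gamma}\ \unlhd\ x_i^a=y .$$

Hence $x_j^t=y$. $\square$

## 5. The processes accumulate at a common stationary point.

We can now prove Theorem 7.5 of [5].

**THEOREM 5.1 (Kolda and Torczon).** *Assume* (A1)–(A5), *and let $f$ be continuously differentiable on the closure of $\mathcal{L}$. Then there exist $\hat x\in\mathbb{R}^n$ with $\nabla f(\hat x)=0$ and infinite sets $\hat{\mathcal{C}}_i\subseteq\mathcal{C}_i$ such that, for every $i\in\mathcal{P}$,*

$$\lim_{\substack{t\to+\infty\\ t\in\hat{\mathcal{C}}_i}}\Delta_i^t=0,\qquad
\lim_{\substack{t\to+\infty\\ t\in\hat{\mathcal{C}}_i}}x_i^t=\hat x,\qquad
\lim_{\substack{t\to+\infty\\ t\in\hat{\mathcal{C}}_i}}\nabla f(x_i^t)=0. \tag{5.1}$$

*Proof.* Fix an integer $k\ge1$. Apply Lemma 3.1 with $N=(k+2)\eta+2\gamma$, and then Lemma 4.1. This gives a point $y_k\in\mathcal{L}$ and an interval $[a,b]$, with $b-a=(k+2)\eta$, throughout which every process holds $y_k$. By (P1), no process has a success in $(a,b]$.

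By (A4), each process $i$ starts an evaluation in $[a,a+\eta]$, and this evaluation and the next $k$ all finish by time $b$. All $k+1$ of them end in contractions. Let $h_{ik}$ be the step length used in the last one, and let $t_{ik}\in\mathcal{C}_i$ be the time at which it finishes. Since $k$ contractions in $(a,b]$ precede it, (P2) and (A5) give

$$t_{ik}>k,\qquad x_i^{t_{ik}}=y_k,\qquad 0<\Delta_i^{t_{ik}}<h_{ik}\le\Lambda^{-k}\Delta^{\max}, \tag{5.2}$$

and (2.2) gives

$$f(y_k+h_{ik}d_i)\ge f(y_k). \tag{5.3}$$

As $\mathcal{L}$ is bounded, $y_k$ converges along an infinite set $K$ of indices to a point $\hat x$ in the closure of $\mathcal{L}$. Put $\hat{\mathcal{C}}_i=\{t_{ik}:k\in K\}$. By (5.2), these sets are infinite and the first two limits in (5.1) hold.

For large $k\in K$, (5.3) and the mean value theorem give a point $z_{ik}$ on the segment from $y_k$ to $y_k+h_{ik}d_i$ with

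$$\nabla f(z_{ik})^Td_i\ge0. \tag{5.4}$$

Since $z_{ik}\to\hat x$ along $K$, we obtain $\nabla f(\hat x)^Td_i\ge0$ for every $i$. By (A1), we can write $-\nabla f(\hat x)=\sum_i c_id_i$ with all $c_i\ge0$. Then

$$-\|\nabla f(\hat x)\|^2=\sum_{i\in\mathcal{P}}c_i\,\nabla f(\hat x)^Td_i\ge0 .$$

Thus $\nabla f(\hat x)=0$, and the third limit in (5.1) follows from the second by continuity. $\square$

*Remark.* In applying the mean value theorem we followed the usual convention that continuous differentiability on a closed set means continuous differentiability on a neighborhood of it. The theorem also holds if $f$ is only differentiable at each point of the closure of $\mathcal{L}$, with a gradient that is continuous relative to that set. In that case $\mathcal{L}$ is compact, so $\sigma\mapsto f(y_k+\sigma d_i)$ attains a minimum over those $\sigma\in[0,h_{ik}]$ for which $y_k+\sigma d_i\in\mathcal{L}$. This is a minimum over all of $[0,h_{ik}]$, because $f$ is larger outside $\mathcal{L}$. By (5.3) it is attained at some $\sigma<h_{ik}$. The point $z_{ik}=y_k+\sigma d_i$ then lies in $\mathcal{L}$ and satisfies (5.4), and the proof ends as before.

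## 6. Conclusions.

The proof separates the roles of the hypotheses. Rationality, the lower bound in (2.1), and the lower bound $\Lambda^{-m}$ on the contraction factors are needed only to produce long gaps in Lemma 3.1. The communication bound $\gamma$ is needed only to share those gaps in Lemma 4.1. The evaluation bound $\eta$ is needed only to fill them with contractions. Differentiability and positive spanning enter only from (5.4) on, so the first two limits in (5.1) hold under (A1)–(A5) with no regularity of $f$.

The same proof covers positively spanning directions in $B\,\mathbb{Q}^n$ for any fixed nonsingular real matrix $B$. One only replaces $\mathbb{Q}^n$ and $\mathbb{Z}^n$ by their images under $B$ in Lemma 3.1. Like the original theorem, Theorem 5.1 provides one common stationary accumulation point and makes no claim about the others.
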